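\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\bbf}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Gaussian Dichotomy for Wasserstein Discriminant Analysis\\ and the Sinkhorn Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein discriminant analysis (WDA) scores a projection by the ratio of between-class to within-class regularized Wasserstein distances with squared Euclidean cost. Two identical classes score $1/2$, and one expects classes that differ to score higher.
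In this paper, the class distributions $\mu$ for which this is true are determined among all laws with finite second moments whose support has positive Lebesgue measure. The answer is the same in every dimension and for every regularization parameter $\lambda>0$.
If $\mu$ is Gaussian, every other law with finite second moments scores above $1/2$ against $\mu$.
If $\mu$ is not Gaussian, there are laws that score below $1/2$ and whose densities relative to $\mu$ are uniformly as close to one as desired.
Equivalently, such a $\mu$ minimizes its own Sinkhorn loss if and only if it is Gaussian. This remains true when any fraction less than one of the entropy term is added back to the loss.
The dichotomy extends to the population version of the nonlinear eigenvector algorithm WDA-nepv with one signal coordinate, independent Gaussian noise and a one-dimensional projection. For a Gaussian first class, the signal direction is locally attracting against every different second class. For a non-Gaussian first class, an arbitrarily close second class makes the iteration alternate between signal and noise.
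The proofs rest on an uncertainty principle for the within-class transport plan and on analytic continuation of the second variation of the loss.
\end{abstract}

\section{Introduction}

A supervised linear dimensionality reduction method assigns a score to each projection of the data and returns a projection with a high score. A basic requirement is that a projection under which the classes are identical receives the lowest score. Fisher linear discriminant analysis (LDA) meets this requirement, although it also gives the lowest score to distinct classes with equal means.

Wasserstein discriminant analysis (WDA) \cite{flamary} is designed to see more than the means. It measures dispersion by the regularized Wasserstein distance $W_\lambda$, the transport cost of the entropy-smoothed optimal transport (OT) plan \cite{cuturi}. Two projected classes $\mu$ and $\nu$ receive the score
\[
\frac{W_\lambda(\mu,\nu)}{W_\lambda(\mu,\mu)+W_\lambda(\nu,\nu)},
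\]
which equals $1/2$ when $\mu=\nu$. The score exceeds $1/2$ exactly when the \emph{Sinkhorn loss}
\begin{equation}\label{eq:loss}
L_\lambda(\mu,\nu):=2W_\lambda(\mu,\nu)-W_\lambda(\mu,\mu)-W_\lambda(\nu,\nu)
\end{equation}
is positive. The loss is non-negative at $\lambda=0$, where WDA is LDA, and at $\lambda=\infty$, where $W_\lambda$ is the unregularized transport cost. WDA is used between these two extremes.

Roh, Bai and Li \cite{roh} proposed a bi-level nonlinear eigenvector algorithm for WDA, called WDA-nepv. Their analysis relies on a monotonicity assumption that they leave open. They observe linear convergence in experiments, and they also report that a larger score need not give better classification. This leads to two questions. For which class distributions does the score rank different classes above identical ones? For which class distributions is the discriminative direction an attracting fixed point of the algorithm?

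\paragraph{Related work.}
The loss \eqref{eq:loss} appears in \cite{ramdas} and was proposed for training generative models by Genevay, Peyr\'e and Cuturi \cite{genevay}. Luise et al.\ \cite{luise} call $W_\lambda$ the sharp Sinkhorn approximation and give reasons to prefer it to the version that keeps the entropy term. For the latter version, Feydy et al.\ \cite{feydy} proved that the analogue of \eqref{eq:loss}, the Sinkhorn divergence, is positive for all distinct compactly supported laws. Their theorem does not cover $L_\lambda$. It is elementary that $L_\lambda$ takes some negative values (Example~\ref{ex:two}). We know of no earlier description of the laws $\mu$ at which this happens.

Lavenant et al.\ \cite{lavenant} computed the Hessian of the Sinkhorn divergence and represented a law by a unit vector in a reproducing kernel Hilbert space; see also \cite{navas}. Our function $\Psi$ in Section~\ref{sec:dist} is a realization of that vector. When both laws are Gaussian, the OT plan is known in closed form \cite{janati,mallasto}. Our lower bound for the loss is in the spirit of Gelbrich's bound \cite{gelbrich} for the unregularized distance. We also use the Cram\'er--Rao inequality for the conditional laws of an OT plan, as Chewi and Pooladian \cite{chewi} do.

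\paragraph{Contributions.}
All laws in this paper have finite second moments, and the cost is the squared Euclidean distance. We call a law \emph{thick} if its support has positive Lebesgue measure. Every law with a density is thick.

Our main result (Theorem~\ref{thm:main}) holds in every dimension and for every $\lambda>0$. It states that a thick law $\mu$ is a local minimizer of $L_\lambda(\mu,\cdot)$ if and only if it is Gaussian, in which case it is the unique global minimizer. The same holds if a fraction $\theta\in[0,1)$ of the entropy term is restored, and for $\theta>1$ no thick law is a local minimizer. Thus the positivity theorem of \cite{feydy}, which is the case $\theta=1$, fails at every thick non-Gaussian law for every other weight $\theta\ge0$.

It follows that WDA ranks every informative projection above every uninformative one if all classes but at most one are nondegenerate Gaussians. In contrast, every thick non-Gaussian class has a nearby second class for which WDA ranks pure noise above the full signal subspace (Corollary~\ref{cor:wda}). Minimum Sinkhorn loss estimation over a sufficiently rich model is inconsistent at every thick non-Gaussian law (Corollary~\ref{cor:est}).

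For WDA-nepv we treat the population iteration with two classes, one thick signal coordinate, independent Gaussian noise and a one-dimensional projection. The signal direction is locally attracting against every different second class if and only if the first class is Gaussian (Theorem~\ref{thm:nepv}). In the Gaussian case we identify the linear rate. In the other case the monotonicity assumption of \cite{roh} fails for a suitable second class, also on large random samples.

\paragraph{Paper outline.}
Section~\ref{sec:dist} recalls regularized Wasserstein distances and develops the structure of the within-class plan. Section~\ref{sec:wda} relates the WDA objective to the Sinkhorn loss. Section~\ref{sec:main} proves the dichotomy, and Section~\ref{sec:cons} applies it to WDA and WDA-nepv. Section~\ref{sec:end} lists what remains open.

\paragraph{Notation.}
$\PP(\RR^p)$ is the set of laws on $\RR^p$ with finite second moments, with the topology of the $2$-Wasserstein distance. The Euclidean norm is $|\cdot|$. The product $x\cdot y=\sum_ix_iy_i$ is bilinear, also for complex vectors. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the $L^2$ space at hand, and $(u\otimes v)(x,y)=u(x)v(y)$. Constants hidden in $\lesssim$ depend only on $\mu$, $p$ and $\theta$.

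\paragraph{Acronyms.}
Linear discriminant analysis (LDA); optimal transport (OT); positive semidefinite (PSD); Wasserstein discriminant analysis (WDA).

\section{Regularized Wasserstein Distances}\label{sec:dist}

We first define the distances for general laws, which include the empirical laws of \cite{flamary,roh}. We then collect the properties of the within-class plan on which the later proofs rely.

\paragraph{The OT plan.}
Let $\mu,\nu\in\PP(\RR^p)$, $\lambda>0$ and $M(x,y)=|x-y|^2$. Define
\begin{equation}\label{eq:F}
F_\lambda(\mu,\nu):=\min_T\Big\{\lambda\int M\,dT+\KL(T\,|\,\mu\otimes\nu)\Big\},
\end{equation}
where $T$ ranges over the couplings of $\mu$ and $\nu$. The minimizer $T^{\mu,\nu}$ is the \emph{OT plan}, and $W_\lambda(\mu,\nu):=\int M\,dT^{\mu,\nu}$. The following facts also hold for the projected cost $M(x,y)=|\bbf P^T(x-y)|^2$.

\begin{theorem}\label{thm:plan}
The minimizer in \eqref{eq:F} exists and is unique. Its density with respect to $\mu\otimes\nu$ is $u(x)e^{-\lambda M(x,y)}v(y)$ with $\log u\in L^1(\mu)$ and $\log v\in L^1(\nu)$, and $u,v$ are unique up to reciprocal constants. Conversely, a coupling with a density of this form is the minimizer. The plan depends continuously on $(\mu,\nu)$ in the $2$-Wasserstein distance.
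\end{theorem}
\begin{proof}
See \cite{nutz} for the structure and \cite{eckstein} for the continuity.
\end{proof}

\paragraph{Sinkhorn loss and Sinkhorn divergence.}
Along with $L_\lambda$, we consider
\[
S_\lambda(\mu,\nu):=\frac{2F_\lambda(\mu,\nu)-F_\lambda(\mu,\mu)-F_\lambda(\nu,\nu)}{\lambda},
\qquad
L^\theta_\lambda:=(1-\theta)L_\lambda+\theta S_\lambda\quad(\theta\ge0).
\]
Up to normalization, $S_\lambda$ is the Sinkhorn divergence. The loss $L_\lambda^\theta$ results from \eqref{eq:loss} when $\theta\lambda^{-1}\KL$ is added to each transport cost. As a function of $\lambda$, $F_\lambda$ is concave, tends to $0$ at $0$, and has $W_\lambda$ as a supergradient. Hence
\begin{equation}\label{eq:avg}
S_\lambda=\frac1\lambda\int_0^\lambda L_{\lambda'}\,d\lambda'.
\end{equation}

\paragraph{Remark:}
Multiplying all data by $\sqrt{2\lambda}$ reduces any $\lambda$ to $1/2$. In all proofs and examples we take $\lambda=1/2$ and drop the subscript. Translating a marginal translates the plan. Thus $W(\mu,\nu)$ is the squared distance between the means plus the value of $W$ for the centered laws.

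\paragraph{Structure of the within-class plan.}
Fix $\mu\in\PP(\RR^p)$, put $T=T^{\mu,\mu}$, and let $(X,Y)\sim T$. By symmetry and Theorem~\ref{thm:plan}, there is a measure $m$ with
\[
T=k\,(m\otimes m),\qquad \mu=\phi\,m,\qquad\text{where}\quad
k(x,y):=e^{-(x-y)\cdot(x-y)/2},\quad \phi(x):=\int k(x,y)\,m(dy).
\]
Put $\tilde m:=m/\phi$. Let $K$ be the operator on $L^2(\mu)$ with kernel $K(x,y)=k(x,y)/(\phi(x)\phi(y))$, so that $Ku(x)=\EE[u(Y)\mid X=x]$. The functions $e_x(z):=(2/\pi)^{p/4}e^{-|z-x|^2}$ satisfy $\langle e_x,e_y\rangle=k(x,y)$ in $L^2(dz)$. Define
\[
Au:=\int u(y)\,e_y\,m(dy),\qquad \Psi:=A1,\qquad \Psi_i^{\pm}:=z_i\Psi\mp\tfrac12\partial_i\Psi .
\]

\begin{lemma}\label{lem:self}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item $A:L^2(\mu)\to L^2(dz)$ is a contraction, $K=A^*A$ and $\|\Psi\|=1$. For $\Phi\in L^2(dz)$,
\begin{equation}\label{eq:bessel}
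\int\frac{\langle e_y,\Phi\rangle^2}{\phi(y)^2}\,\mu(dy)\le\|\Phi\|^2 .
\end{equation}
\item $e^{-|x|^2}\lesssim\phi(x)\le1$. The measures $m\le\tilde m$ give uniformly bounded mass to unit balls. The function $\Psi$ is positive and smooth, and it is bounded together with each of its derivatives.
\item $\EE\, e^{t\cdot(X-Y)}\le e^{|t|^2/2}$ for all $t\in\RR^p$.
\item $\Psi_i^\pm\in L^2(dz)$, and $Ax_i=\Psi_i^-$, $A^*\Psi_i^+=x_i$, $\|\Psi_i^+\|^2=1+\|\Psi_i^-\|^2$.
\item If $\Psi$ is a multiple of a Gaussian density, then $\mu$ is Gaussian, possibly degenerate.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Tonelli's and Fubini's theorems, $\langle Au,Av\rangle=\EE[u(X)v(Y)]=\langle u,Kv\rangle$, and $K$ is a contraction. The adjoint is $A^*\Phi(y)=\langle e_y,\Phi\rangle/\phi(y)$, which gives \eqref{eq:bessel}.

(b) We have $\phi(x)=\langle e_x,\Psi\rangle\le1$, and the lower bound follows from $k(x,y)\ge e^{-|x|^2-|y|^2}$. Taking $\Phi=e_x$ in \eqref{eq:bessel} gives $\int e^{-|x-y|^2}\tilde m(dy)\le1$ for every $x$. The remaining claims follow from this bound.

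(c) Since $k(x,y)e^{t\cdot(x-y)}=e^{|t|^2/2}k(x-t,y)$, the expectation equals $e^{|t|^2/2}\langle\Psi(\cdot+t),\Psi\rangle$. The inner product is at most one.

(d) The identity $y_ie_y=z_ie_y+\frac12\partial_ie_y$ gives $\Psi_i^-=Ax_i\in L^2$. The function $\Psi^2$ is the density of $(X+Y)/2$ plus an independent $\mathcal N(0,I/4)$ vector. So $z_i\Psi$, and hence $\partial_i\Psi$, lies in $L^2$. Integration by parts gives $\langle e_y,\Psi_i^+\rangle=y_i\phi(y)$ and
$\|\Psi_i^+\|^2-\|\Psi_i^-\|^2=-2\int z_i\Psi\,\partial_i\Psi=1$.

(e) In this case $m$ is finite, and its Fourier transform is the exponential of a polynomial of degree at most two. So $m$ is a multiple of a Gaussian law, $\phi$ is a Gaussian function, and $\mu=\phi m$ is Gaussian.
\end{proof}

\section{Wasserstein Discriminant Analysis}\label{sec:wda}

In this section we state WDA and WDA-nepv for class distributions, and we relate the objective to the Sinkhorn loss.

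\paragraph{Nonlinear trace ratio formulation.}
Let $\mu^1,\dots,\mu^C\in\PP(\RR^d)$ be the class distributions, which may have different means. For an orthonormal $\bbf P\in\RR^{d\times p}$, let $\mu^c_{\bbf P}$ be the image of $\mu^c$ under $\bbf P^T$. Let $(X,X')$ follow the OT plan between $\mu^c$ and $\mu^{c'}$ for the cost $|\bbf P^T(x-x')|^2$. By Theorem~\ref{thm:plan}, $(\bbf P^TX,\bbf P^TX')$ follows the OT plan between $\mu^c_{\bbf P}$ and $\mu^{c'}_{\bbf P}$. Set
\[
\bbf C^{c,c'}(\bbf P):=\EE(X-X')(X-X')^T,\qquad
\bbf C_b:=\sum_{c<c'}\bbf C^{c,c'},\qquad \bbf C_w:=\sum_c\bbf C^{c,c}.
\]
WDA maximizes
\begin{equation}\label{eq:obj}
f(\bbf P):=\frac{\tr(\bbf P^T\bbf C_b(\bbf P)\bbf P)}{\tr(\bbf P^T\bbf C_w(\bbf P)\bbf P)}
=\frac{C-1}{2}+\frac{\sum_{c<c'}L_\lambda(\mu^c_{\bbf P},\mu^{c'}_{\bbf P})}{2\sum_cW_\lambda(\mu^c_{\bbf P},\mu^c_{\bbf P})}.
\end{equation}
The denominator is positive unless every $\mu^c_{\bbf P}$ is a point mass. We call $\bbf P$ \emph{uninformative} if all the $\mu^c_{\bbf P}$ coincide, and \emph{informative} otherwise. An uninformative projection has $f(\bbf P)=(C-1)/2$.

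\paragraph{WDA-nepv.}
The algorithm of \cite{roh} freezes the plans and solves a trace ratio problem:
\begin{equation}\label{eq:scf}
\bbf P_{j+1}\in\argmax_{\widehat{\bbf P}^T\widehat{\bbf P}=I_p}q(\widehat{\bbf P};\bbf P_j),
\qquad
q(\widehat{\bbf P};\bbf P):=\frac{\tr(\widehat{\bbf P}^T\bbf C_b(\bbf P)\widehat{\bbf P})}{\tr(\widehat{\bbf P}^T\bbf C_w(\bbf P)\widehat{\bbf P})}.
\end{equation}
The monotonicity assumption \cite[Assumption~1]{roh} requires in particular that
\begin{equation}\label{eq:mono}
q(\widehat{\bbf P};\bbf P)\ge f(\bbf P)\quad\Longrightarrow\quad f(\widehat{\bbf P})\ge f(\bbf P).
\end{equation}

The next example shows that different classes can score far below identical ones.

\begin{example}\label{ex:two}
Let $\mu_r=(1-\epsilon)\delta_0+\epsilon\delta_r$ on $\RR$. The plan between $\mu_r$ and $\mu_s$ puts a mass $\epsilon y$ on each of $(0,s)$ and $(r,0)$, where
\[
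(1-\epsilon-\epsilon y)(1-y)=y^2\epsilon e^{rs},\qquad W(\mu_r,\mu_s)=\epsilon\big((r-s)^2+2rsy\big).
\]
Fix $\eta>0$, take $s=(1+\eta)r$ and $\epsilon=e^{-(1+\eta/2)r^2}$, and let $r\to\infty$. Then $y\to1$ for the pair $(r,r)$, while $y\to0$ for the pairs $(r,s)$ and $(s,s)$. The score of $(\mu_r,\mu_s)$ tends to $\eta^2/2$. So the infimum of the two-class score is $0$.
\end{example}

\section{A Gaussian Dichotomy}\label{sec:main}

Example~\ref{ex:two} uses rare and distant atoms. Our main theorem shows that a negative loss needs no such feature: it occurs next to every thick law except the Gaussians.

\begin{theorem}\label{thm:main}
Let $\lambda>0$, and let $\mu\in\PP(\RR^p)$ be thick. For $0\le\theta<1$, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\mu$ is Gaussian.
\item $L^\theta_\lambda(\mu,\nu)>0$ for every $\nu\in\PP(\RR^p)$ with $\nu\ne\mu$.
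\item There is an $\epsilon>0$ such that $L^\theta_\lambda(\mu,\nu)\ge0$ for every law $\nu=w\mu$ with $\|w-1\|_\infty\le\epsilon$.
\end{enumerate}
For $\theta>1$, statement (c) is false. In either range, when (c) is false, the violating laws can be chosen with means different from that of $\mu$.
\end{theorem}

\paragraph{Proof outline.}
\begin{enumerate}
\item Two covariance inequalities show that (a) implies (b) (Section~\ref{sec:gauss}).
\item Under (c), the second variation of the loss is a non-negative quadratic form (Section~\ref{sec:second}).
\item The kernel of this form stays non-negative on the complex diagonal. This forces an auxiliary function $g$ to be a polynomial of degree at most two (Section~\ref{sec:complex}).
\item Then $\Psi$ is the ground state of a harmonic oscillator, so $\mu$ is Gaussian (Section~\ref{sec:finish}).
\end{enumerate}

\subsection{Two Covariance Inequalities}\label{sec:gauss}

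Let $\chi(s):=\sqrt{s^2+1/4}-1/2$ for $s\ge0$. This function is increasing and strictly convex, and it is the inverse of $r\mapsto\sqrt{r(1+r)}$. The first inequality is a form of the Heisenberg uncertainty principle for $\Psi$.

\begin{lemma}\label{lem:within}
Let $\nu\in\PP(\RR^p)$ be centered with covariance $\Sigma$, and let $(X,Y)\sim T^{\nu,\nu}$. Then $\EE\,X\cdot Y\ge\tr\chi(\Sigma)$. Equality implies that $\nu$ is Gaussian, possibly degenerate.
\end{lemma}

\begin{proof}
Rotate so that $\Sigma$ is diagonal, and apply Lemma~\ref{lem:self} to $\nu$. Put $r_i:=\EE X_iY_i=\|\Psi_i^-\|^2$. Then
\[
\Sigma_{ii}=\langle x_i,A^*\Psi_i^+\rangle=\langle\Psi_i^-,\Psi_i^+\rangle\le\sqrt{r_i(1+r_i)},
\]
so $r_i\ge\chi(\Sigma_{ii})$. If equality holds for all $i$, then $\Psi_i^-=\tau_i\Psi_i^+$ with $0\le\tau_i<1$. This means $\partial_i\Psi=-2\frac{1-\tau_i}{1+\tau_i}z_i\Psi$, and Lemma~\ref{lem:self}(e) applies.
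\end{proof}

When one marginal is Gaussian, there is an inequality in the opposite direction.

\begin{lemma}\label{lem:between}
Let $\mu=\mathcal N(0,\Sigma_1)$ with $\Sigma_1\succ0$, let $\nu\in\PP(\RR^p)$ be centered with covariance $\Sigma_2$, and let $(X,Y)\sim T^{\mu,\nu}$. If $\sigma_1,\dots,\sigma_p$ are the singular values of $\Sigma_2^{1/2}\Sigma_1^{1/2}$, then
\[
\EE\,X\cdot Y\le\sum_i\chi(\sigma_i)\le\tr\chi\Big(\frac{\Sigma_1+\Sigma_2}{2}\Big).
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:plan}, the law of $Y$ given $X=x$ is $e^{x\cdot y}n(dy)/\psi(x)$ for some measure $n$. The normalizer $\psi$ is convex and finite almost everywhere, so it is finite and smooth everywhere. The conditional mean $t=\nabla\log\psi$ has Jacobian $\Cov(Y\mid X=x)$. Put $V:=\EE\Cov(Y\mid X)$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\EE\,YX^T=\EE\,t(X)X^T=V\Sigma_1 .
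\end{equation}
Linear regression of $t(X)$ on $X$ gives $\Sigma_2-V=\Cov t(X)\succeq V\Sigma_1V$. Therefore $D:=\Sigma_1^{1/2}V\Sigma_1^{1/2}\succeq0$ satisfies
\[
D+D^2\preceq\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}.
\]
By Weyl's monotonicity theorem, the ordered eigenvalues of $D$ are at most the ordered values $\chi(\sigma_i)$. Since $\EE\,X\cdot Y=\tr D$, the first inequality follows.

The second follows from the Bhatia--Kittaneh inequality \cite{bhatia}, which states that the $i$th largest singular value of $2\Sigma_2^{1/2}\Sigma_1^{1/2}$ is at most the $i$th largest eigenvalue of $\Sigma_1+\Sigma_2$.
\end{proof}

Taking $\nu=\mu$ in both lemmas shows that a nondegenerate Gaussian attains equality in Lemma~\ref{lem:within}. Thus, among laws with a given nonsingular covariance, exactly the Gaussians maximize the within-class distance $W(\nu,\nu)$.

Now let $\mu$ be a nondegenerate Gaussian, let $\nu\in\PP(\RR^p)$, and let $\Delta$ be the difference of their means. Expanding the squares in \eqref{eq:loss} and applying the two lemmas gives
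\begin{equation}\label{eq:gelbrich}
\tfrac12L(\mu,\nu)\ \ge\ |\Delta|^2+\tr\chi(\Sigma_1)+\tr\chi(\Sigma_2)-2\tr\chi\Big(\frac{\Sigma_1+\Sigma_2}2\Big).
\end{equation}
The inequality is strict unless $\nu$ is Gaussian. The map $\Sigma\mapsto\tr\chi(\Sigma)$ is strictly convex, so the right side is positive unless $\Delta=0$ and $\Sigma_1=\Sigma_2$, in which case it is zero. Hence $L(\mu,\nu)>0$ for $\nu\ne\mu$. By scaling this holds for every $\lambda>0$, and \eqref{eq:avg} gives $S(\mu,\nu)>0$. A thick Gaussian is nondegenerate, so (a) implies (b) in Theorem~\ref{thm:main}.

\subsection{Second Variation of the Loss}\label{sec:second}

In this subsection $\mu\in\PP(\RR^p)$ is arbitrary, and we use the notation of Section~\ref{sec:dist}. We first subtract from the cost the part that the marginals account for. Let
\[
\varrho(x):=\frac12\int|x-y|^2K(x,y)\,\mu(dy).
\]

\begin{lemma}\label{lem:g}
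There is a function $g\in L^2(\mu)$, defined on all of $\RR^p$, such that $g+Kg=\varrho$ everywhere and $|g(x)|\lesssim(1+|x|)^4$. Both $\phi$ and $\phi g$ extend to entire functions on $\CC^p$.
\end{lemma}

\begin{proof}
Since $0\preceq K\preceq I$, the operator $(I-K)/2$ has norm at most $1/2$ on $L^2(\mu)$. It has norm at most $1$ on $L^\infty(\mu)$. By the Riesz--Thorin theorem, its norm on $L^r(\mu)$ is at most $2^{-2/r}$ for $r\ge2$. Hence
\[
(I+K)^{-1}=\frac12\sum_{j\ge0}\Big(\frac{I-K}{2}\Big)^j
\]
has norm at most $r$ on $L^r(\mu)$. Lemma~\ref{lem:self}(c) gives $\|\varrho\|_r\lesssim r$. So $g:=(I+K)^{-1}\varrho$ satisfies $\|g\|_r\lesssim r^2$.

For every $x$ we have $\|K(x,\cdot)\|_1=1$, and $\|K(x,\cdot)\|_2\le1/\phi(x)$ by \eqref{eq:bessel}. H\"older's inequality then gives $|Kg(x)|\le\phi(x)^{-2/r}\|g\|_r$. Choosing $r=2+|x|^2$ and using Lemma~\ref{lem:self}(b), we get $|Kg(x)|\lesssim(1+|x|)^4$. By Jensen's inequality,
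\[
e^{\varrho(x)/2}\le\frac1{\phi(x)}\int e^{-|x-y|^2/4}\,m(dy)\lesssim e^{|x|^2},
\]
so $\varrho(x)\lesssim1+|x|^2$. The version $g=\varrho-Kg$ therefore has the stated growth. Finally,
\[
\phi(x)g(x)=\int\Big(\tfrac12(x-y)\cdot(x-y)-g(y)\Big)k(x,y)\,m(dy).
\]
By Lemma~\ref{lem:self}(b), this integral and the one defining $\phi$ converge locally uniformly for $x\in\CC^p$.
\end{proof}

Define
\[
h(x,y):=g(x)+g(y)-\tfrac12(x-y)\cdot(x-y),\qquad B(u,v):=\int h\,(u\otimes v)\,dT .
\]
The equation for $g$ says that
\begin{equation}\label{eq:null}
\int h(x,y)k(x,y)\,m(dy)=0\qquad\text{for all }x\in\RR^p .
\end{equation}
In particular, $B(u,1)=B(1,u)=0$ for bounded $u$.

The next lemma lets us replace the within-class plan of a perturbed law by an approximate solution of its balancing equation. It needs neither compact support nor a spectral gap of $K$.

\begin{lemma}\label{lem:stab}
Let $\nu=w\mu$ be a law, and suppose that the functions $w$ and $b$ take values in $[1/2,2]$. Then
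\[
\Big|\int h\,dT^{\nu,\nu}-B(b,b)\Big|\lesssim\|w-b\,Kb\|_{L^2(\mu)} .
\]
\end{lemma}

\begin{proof}
Let $\phi_\nu$ be the function $\phi$ associated with $\nu$. Then $T^{\nu,\nu}=(a\otimes a)T$ with $a=w\phi/\phi_\nu$, and $a\,Ka=w$. Applying \eqref{eq:bessel} to $\nu$, with $\Phi$ equal to the function $\Psi$ of $\mu$, gives $\int(\phi/\phi_\nu)^2d\nu\le1$. So $a$ and $1/a=Ka/w$ lie in $L^2(\mu)$.

Put $\delta=a-b$, $r=w-b\,Kb$ and $\eta=\|r\|$. Then
\[
r=\delta\,Kb+a\,K\delta,\qquad \frac\delta a=\frac{r-b\,K\delta}{w}.
\]
Multiply the first identity by $\delta/a$, integrate, and use the second:
\[
\int\frac{\delta^2Kb}{a}\,d\mu+\langle\delta,K\delta\rangle
\le2\eta^2+4\eta\|K\delta\|\le6\eta^2+\|K\delta\|^2 .
\]
Since $K^2\preceq K$, we obtain $\int\delta^2/a\,d\mu\le12\eta^2$. Also $(\sqrt a-\sqrt b)^2\le\delta^2/\max\{a,b\}$ and $Ka=w/a$. Therefore
\[
\big\|\sqrt{a\otimes a}-\sqrt{b\otimes b}\big\|^2_{L^2(T)}
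\le2\int(\sqrt a-\sqrt b)^2(Ka+Kb)\,d\mu\lesssim\int\frac{\delta^2}{a}\,d\mu\lesssim\eta^2 .
\]
By the Cauchy--Schwarz inequality, the difference in the statement is $\lesssim\eta\,(\|h\|_{L^2(T^{\nu,\nu})}+\|h\|_{L^2(T)})$. These two norms are $\lesssim1$, because $g\in L^2(\mu)$, $\nu\le2\mu$, and Lemma~\ref{lem:self}(c) holds for both $\mu$ and $\nu$.
\end{proof}

We choose the perturbation of $\mu$ so that the between-class plan is explicit. For a bounded function $\xi$ and small real $t$, put
\[
v:=1+t\xi,\qquad u:=\frac1{Kv},\qquad w:=v\,Ku,\qquad \nu_t:=w\mu .
\]
The measure $(u\otimes v)T$ has marginals $\mu$ and $\nu_t$. So $\nu_t$ is a law, and $T^{\mu,\nu_t}=(u\otimes v)T$ by Theorem~\ref{thm:plan}. In the uniform norm,
\begin{equation}\label{eq:w}
w=1+t(\xi-K^2\xi)+t^2w_2+O(t^3)
\end{equation}
for some bounded function $w_2$.

\begin{lemma}\label{lem:second}
As $t\to0$,
\begin{align}
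L(\mu,\nu_t)&=2t^2\big[B(\xi,\xi)+B(K\xi,K\xi)\big]+o(t^2),\label{eq:L2}\\
S(\mu,\nu_t)&\le2t^2\langle\xi,K\xi\rangle+o(t^2).\label{eq:S2}
\end{align}
\end{lemma}

\begin{proof}
Substitute $|x-y|^2=2g(x)+2g(y)-2h(x,y)$ in \eqref{eq:loss}. The terms in $g$ cancel, and $B(1,1)=0$. Hence
\[
L(\mu,\nu_t)=2\int h\,dT^{\nu_t,\nu_t}-4B(u,v),
\]
where $B(u,v)=B(u-1,v-1)=-t^2B(K\xi,\xi)+O(t^3)$.

Put $\alpha=\xi-K\xi$ and fix $\epsilon>0$. Since $I+K$ is invertible on $L^2(\mu)$, there is a bounded $\alpha_2$ with
$\|(I+K)\alpha_2+\alpha K\alpha-w_2\|\le\epsilon$.
By \eqref{eq:w}, the function $b=1+t\alpha+t^2\alpha_2$ satisfies $\|w-b\,Kb\|\le\epsilon t^2+O(t^3)$. Moreover $B(b,b)=t^2B(\alpha,\alpha)+O(t^3)$. We apply Lemma~\ref{lem:stab}, let $t\to0$, and then let $\epsilon\to0$. This gives
\[
\int h\,dT^{\nu_t,\nu_t}=t^2B(\alpha,\alpha)+o(t^2).
\]
Now \eqref{eq:L2} follows from $B(\alpha,\alpha)+2B(K\xi,\xi)=B(\xi,\xi)+B(K\xi,K\xi)$.

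For \eqref{eq:S2}, write $T^{\nu_t,\nu_t}=(a\otimes a)T$. Inserting the densities of the three plans in \eqref{eq:F} gives
\[
\tfrac12S(\mu,\nu_t)=2\int\log u\,d\mu+2\int\log(v/a)\,d\nu_t .
\]
Take $b=1+t\alpha$ this time. Jensen's inequality under $T^{\nu_t,\nu_t}$ gives $2\int\log(b/a)\,d\nu_t\le\log\langle b,Kb\rangle$. Thus $\frac12S(\mu,\nu_t)$ is at most the sum of the following three terms, where $\bar\xi=\int\xi\,d\mu$ and $n_j=\langle\xi,K^j\xi\rangle$:
\begin{align*}
2\int\log u\,d\mu&=-2t\bar\xi+t^2n_2+O(t^3),\\
2\int w\log(v/b)\,d\mu&=2t\bar\xi+t^2(n_2-2n_3)+O(t^3),\\
\log\langle b,Kb\rangle&=t^2(n_1-2n_2+n_3)+O(t^3).
\end{align*}
The sum is $t^2(n_1-n_3)+O(t^3)$, and $n_3\ge0$.
\end{proof}

For every $\theta\ge0$ we conclude that
\begin{equation}\label{eq:Q}
L^\theta(\mu,\nu_t)\le2t^2Q(\xi)+o(t^2),\qquad
Q(\xi):=(1-\theta)\big[B(\xi,\xi)+B(K\xi,K\xi)\big]+\theta\langle\xi,K\xi\rangle .
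\end{equation}

\subsection{Analytic Continuation}\label{sec:complex}

Positivity of an analytic kernel spreads from a set of uniqueness to the complex domain. This principle is classical, and we prove the form that we need.

\begin{lemma}\label{lem:spread}
Let $\Theta$ be entire on $\CC^p\times\CC^p$, and real and symmetric on $\RR^p\times\RR^p$. If $\Theta$ is a PSD kernel on a set $E\subset\RR^p$ of positive Lebesgue measure, then $\Theta(z,\bar z)\ge0$ for all $z\in\CC^p$.
\end{lemma}

\begin{proof}
Take an open ball $U\subset\CC^p$ centered at $0$ that contains $z$ and meets $E$ in a set of positive measure. Let $\mathcal A$ be the Hilbert space of square-integrable holomorphic functions on $U$, with reproducing kernels $k^U_\zeta$. The operator
\[
\mathcal T\Phi:=\int_U\Theta(\cdot,\bar\zeta)\,\Phi(\zeta)\,d\mathrm{vol}(\zeta)
\]
is bounded on $\mathcal A$ and satisfies $\langle\mathcal Tk^U_{\zeta'},k^U_\zeta\rangle=\Theta(\zeta,\bar\zeta')$. Its quadratic form is therefore non-negative on the span of the $k^U_x$ with $x\in E\cap U$. This span is dense, since a holomorphic function that vanishes on $E\cap U$ vanishes identically. So the form is non-negative on $\mathcal A$, and in particular at $k^U_z$.
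\end{proof}

\begin{lemma}\label{lem:quad}
Let $\mu\in\PP(\RR^p)$ be thick, and let $\theta\ge0$ with $\theta\ne1$. Suppose that $Q(\xi)\ge0$ for all bounded $\xi$. Then $\theta<1$, and
\[
g(x)=x^TGx+\ell\cdot x+g(0)
\]
for some $\ell\in\RR^p$ and some symmetric matrix $G$ with $0\preceq G\preceq I$.
\end{lemma}

\begin{proof}
For compactly supported $\xi$, we have $Q(\xi)=\iint\Lambda\,(\xi\otimes\xi)\,dm\,dm$, where
\begin{align*}
\Lambda&:=(1-\theta)(kh+R)+\theta k,\\
R(x,x')&:=\iint k(x,y)\,h(y,y')k(y,y')\,k(y',x')\,\tilde m(dy)\,\tilde m(dy').
\end{align*}
For $z\in\CC^p$ and real $y$, we have $|k(z,y)|=e^{|\im z|^2/2}k(\re z,y)$. By Lemmas~\ref{lem:self}(b) and~\ref{lem:g}, $R$ is entire and
\begin{equation}\label{eq:R}
|R(z,\bar z)|\lesssim(1+|z|)^4e^{|\im z|^2}.
\end{equation}

The kernel $\Lambda$ is continuous on $\RR^p\times\RR^p$. Testing $Q$ on linear combinations of normalized indicators of small balls shows that $\Lambda$ is PSD on the support of $\mu$. The kernel $\Theta=(\phi\otimes\phi)\Lambda$ is entire by Lemma~\ref{lem:g}, so Lemma~\ref{lem:spread} gives $\Lambda(z,\bar z)\ge0$ wherever $\phi(z)\ne0$. Now
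\[
k(z,\bar z)=e^{2|\im z|^2},\qquad h(z,\bar z)=2\re g(z)+2|\im z|^2 .
\]
Dividing by $2k(z,\bar z)$ and using \eqref{eq:R}, we find a constant $c_0$ such that
\begin{equation}\label{eq:key}
(1-\theta)\big(\re g(z)+|\im z|^2\big)\ge-\frac\theta2-c_0(1+|z|)^4e^{-|\im z|^2}
\qquad\text{whenever }\phi(z)\ne0 .
\end{equation}

Fix a real unit vector $v$. Since $\phi(0)>0$, the function $g_v(\tau):=g(\tau v)$ is meromorphic on $\CC$. Near a pole, the real part of a meromorphic function is unbounded in both directions. So \eqref{eq:key} excludes poles, and $g_v$ is entire. By \eqref{eq:key}, $\re g_v$ has a one-sided polynomial bound. The Borel--Carath\'eodory inequality then shows that $g_v$ is a polynomial.

On each ray $\tau=se^{i\omega}$, $s\ge0$, with $\sin\omega\ne0$, the right side of \eqref{eq:key} is bounded. If $g_v$ had degree at least three, the left side would tend to $-\infty$ on one such ray. So $g_v$ has degree at most two. Let $\gamma\in\RR$ be its coefficient of $\tau^2$. Letting $s\to\infty$ gives
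\[
(1-\theta)(\gamma\cos2\omega+\sin^2\omega)\ge0 .
\]
Taking $\omega\to0$ and $\omega=\pi/2$, we get $(1-\theta)\gamma\ge0$ and $(1-\theta)(1-\gamma)\ge0$. Hence $\theta<1$ and $0\le\gamma\le1$.

This holds for every $v$, so the homogeneous Taylor terms of $g$ at $0$ vanish in all degrees above two. Since $g$ is real analytic on $\RR^p$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

It remains to identify the laws for which $g$ is quadratic.

\begin{lemma}\label{lem:osc}
If $g$ has the form in Lemma~\ref{lem:quad}, then $\mu$ is Gaussian.
\end{lemma}

\begin{proof}
Put $\sigma=(x+y)/2$ and $\delta=x-y$. Then $h(x,y)=2g(\sigma)-\frac12\delta^T(I-G)\delta$. The product $e_xe_y$ is $k(x,y)$ times the density of $\mathcal N(\sigma,I/4)$. Hence
\[
\langle e_x,g\,e_y\rangle=k(x,y)\big(g(\sigma)+\tfrac14\tr G\big),\qquad
\int\nabla e_x\nabla e_y^T\,dz=k(x,y)(I-\delta\delta^T).
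\]
So the operator
\[
\mathcal H:=-\tfrac12\nabla\cdot(I-G)\nabla+2g(z)-\tfrac p2
\]
satisfies $\langle e_x,\mathcal He_y\rangle=k(x,y)h(x,y)$. By \eqref{eq:null}, $\int e_x\,\mathcal H\Psi\,dz=0$ for every $x$. The function $\mathcal H\Psi$ has polynomial growth, and convolution with a Gaussian is injective on tempered distributions. Therefore
\[
\mathcal H\Psi=0,\qquad \Psi>0,\qquad \Psi\in L^2(dz).
\]

Rotate so that $G$ is diagonal. Split $z=(z',z^0,z^1)$ according to whether the diagonal entry of $G$ lies in $(0,1)$, equals $0$, or equals $1$, and split $\ell$ in the same way. The part of $\mathcal H$ acting on $z'$ is a shifted harmonic oscillator. It has an orthonormal basis of Schwartz eigenfunctions. Its lowest eigenvalue is simple, with a positive Gaussian eigenfunction $\Omega$.

We claim that the groups $z^0$ and $z^1$ are empty. Otherwise, put $\Phi(z^0,z^1):=\int\Omega\,\Psi\,dz'$, or $\Phi:=\Psi$ if $z'$ is empty. This function is smooth, positive and square integrable, and
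\[
-\tfrac12\Delta_{z^0}\Phi+\big(2\ell^0\cdot z^0+V(z^1)\big)\Phi=0,\qquad
V(z^1)=2|z^1|^2+2\ell^1\cdot z^1+\text{const}.
\]
If $z^0$ is empty, then $V$ vanishes identically, which is impossible. If $z^0$ is not empty, fix $z^1$ with $\Phi(\cdot,z^1)\in L^2$ and take the Fourier transform in $z^0$:
\[
\big(\tfrac12|\zeta|^2+V(z^1)\big)\widehat\Phi+2i\,\ell^0\cdot\nabla\widehat\Phi=0 .
\]
For $\ell^0=0$, this gives $\widehat\Phi=0$ almost everywhere. For $\ell^0\ne0$, it says that $\widehat\Phi$ times a smooth unimodular factor is constant in the direction $\ell^0$. Square integrability again gives $\widehat\Phi=0$. Both cases contradict $\Phi>0$, which proves the claim.

Thus $\mathcal H$ is itself a shifted harmonic oscillator. Since $\mathcal H\Psi=0$, the function $\Psi$ is orthogonal to each eigenfunction with a nonzero eigenvalue. As $\langle\Psi,\Omega\rangle>0$, the lowest eigenvalue is zero, and $\Psi$ is a multiple of $\Omega$. Lemma~\ref{lem:self}(e) completes the proof.
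\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Section~\ref{sec:gauss} shows that (a) implies (b), and (b) clearly implies (c).

Suppose that $\theta>1$, or that $0\le\theta<1$ and $\mu$ is not Gaussian. By Lemmas~\ref{lem:quad} and~\ref{lem:osc}, there is a bounded $\xi$ with $Q(\xi)<0$. By \eqref{eq:w} and \eqref{eq:Q}, the laws $\nu_t$ with small $t\ne0$ violate (c).

Finally, the first coordinate of the mean of $\nu_t$ differs from that of $\mu$ by $t\langle(I-K^2)x_1,\xi\rangle+O(t^2)$. We have $\langle x_1,(I-K)x_1\rangle=\frac12\EE(X_1-Y_1)^2>0$, because $T$ is equivalent to $\mu\otimes\mu$ and $\mu$ is thick. As $I+K$ is invertible, $(I-K^2)x_1\ne0$. The set $\{Q<0\}$ is open in $L^\infty(\mu)$, so it contains a $\xi$ with $\langle(I-K^2)x_1,\xi\rangle\ne0$.
\end{proof}

\begin{example}\label{ex:rad}
Some condition on the support is needed for (c) to imply (a). Let $\mu$ be uniform on $\{-1,1\}$, and put $\sigma=\tanh1$. On the support, $Kx=\sigma x$ and $h=xy-\sigma$. For $\xi=x$, formula \eqref{eq:L2} gives $L(\mu,\nu_t)=2(1-\sigma^4)t^2+o(t^2)$. The laws $\nu_t$ cover all laws on $\{-1,1\}$ near $\mu$. So (c) holds with $\theta=0$, although $\mu$ is not Gaussian.
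\end{example}

\section{Consequences for WDA and WDA-nepv}\label{sec:cons}

We apply Theorem~\ref{thm:main} with $\theta=0$, first to the objective and then to the iteration.

\subsection{Ranking of Projections}

Consider two classes in the spiked transport model of \cite{nilesweed}:
\begin{equation}\label{eq:model}
\mu^1=\mu\otimes\mu_N,\qquad \mu^2=\nu\otimes\mu_N .
\end{equation}
Here $\mu,\nu\in\PP(\RR^p)$ are the signal laws. The noise law $\mu_N\in\PP(\RR^{d-p})$ is centered with covariance $\Sigma_N\succ0$, and $d\ge2p$. Let $\bbf P_*$ consist of the first $p$ coordinate vectors.

\begin{corollary}\label{cor:wda}
Let $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $\mu^1,\dots,\mu^C\in\PP(\RR^d)$ with $C\ge2$, and suppose that all but at most one are nondegenerate Gaussians. Then $f(\bbf P)\ge(C-1)/2$ for every $\bbf P$, with equality if and only if $\bbf P$ is uninformative.
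\item Let $\mu\in\PP(\RR^p)$ be thick and not Gaussian, and let $\epsilon>0$. There is a law $\nu=w\mu$ with $\|w-1\|_\infty\le\epsilon$ such that, in the model \eqref{eq:model} with any noise law,
\[
f(\bbf P_*)<\tfrac12=f(\bbf P)\qquad\text{for every orthonormal $\bbf P$ with }\bbf P^T\bbf P_*=0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), every pair of projected classes contains a nondegenerate Gaussian. Both statements now follow from \eqref{eq:obj} and Theorem~\ref{thm:main}.
\end{proof}

The same obstruction applies when the loss is used to fit a model, as in \cite{genevay}.

\begin{corollary}\label{cor:est}
Let $\lambda>0$, let $\mu\in\PP(\RR^p)$ be thick and not Gaussian, and let $\hat\mu_n$ be the empirical laws of an independent sample from $\mu$. Let $\mathcal G\subset\PP(\RR^p)$ be a model whose closure contains all laws $w\mu$ with $\|w-1\|_\infty$ sufficiently small. If
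\[
L_\lambda(\hat\mu_n,\hat\nu_n)\le\inf_{\nu\in\mathcal G}L_\lambda(\hat\mu_n,\nu)+o(1),
\]
then almost surely no subsequence of $\hat\nu_n$ converges to $\mu$ in $\PP(\RR^p)$.
\end{corollary}

\begin{proof}
The loss is continuous by Theorem~\ref{thm:plan}. So Theorem~\ref{thm:main} gives a $\nu\in\mathcal G$ with $L(\mu,\nu)<0$. Almost surely $\hat\mu_n\to\mu$, and then $\limsup_nL(\hat\mu_n,\hat\nu_n)\le L(\mu,\nu)<0$. Along a subsequence with $\hat\nu_n\to\mu$, the loss would tend to $0$.
\end{proof}

\subsection{Convergence of WDA-nepv}

We now take $p=1$. For two laws $\mu,\nu$ on $\RR$, indexed by $1$ and $2$, let $W_{cc'}$ be the regularized Wasserstein distance between laws $c$ and $c'$. Under the corresponding plan, let $V_{cc'}$ be the mean conditional variance of the point from law $c'$ given the point from law $c$. With $\lambda=1/2$, put
\begin{equation}\label{eq:kappa}
\rho:=\frac{W_{12}}{W_{11}+W_{22}},\qquad
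\kappa(\mu,\nu):=\frac{2\rho(V_{11}+V_{22})-V_{12}-V_{21}}{4\rho-2}.
\end{equation}
For other $\lambda$, we define $\kappa$ after multiplying the data by $\sqrt{2\lambda}$. This number will be the local convergence factor.

\begin{lemma}\label{lem:kappa}
If $\mu$ is a nondegenerate Gaussian on $\RR$ and $\nu\in\PP(\RR)$ differs from $\mu$, then $\rho>1/2$ and $|\kappa(\mu,\nu)|<1$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:main} gives $\rho>1/2$. Put $W_w=W_{11}+W_{22}$. The two inequalities $\kappa<1$ and $\kappa>-1$ are equivalent to
\begin{equation}\label{eq:two}
\frac{2\mp(V_{12}+V_{21})}{W_{12}}<\frac{4\mp2(V_{11}+V_{22})}{W_w},
\end{equation}
with the upper and lower signs respectively.

Let $s_1,s_2$ be the variances, $\Delta$ the difference of the means, and $r_{cc'}$ the covariance under the plan $(c,c')$. Put
\[
s=\frac{s_1+s_2}2,\qquad r=r_{12},\qquad \bar r=\frac{r_{11}+r_{22}}2,\qquad r_0=\chi(\sqrt{s_1s_2}),\qquad r_*=\chi(s).
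\]
If $s_2=0$, then $r=r_{22}=0$, and we read quotients by $s_2$ as zero. We have $W_{12}=\Delta^2+2(s-r)$ and $W_w=4(s-\bar r)$. Lemmas~\ref{lem:within} and~\ref{lem:between}, together with \eqref{eq:stein}, give
\[
0\le r\le r_0\le r_*\le\bar r,\qquad V_{12}=r/s_1 .
\]
The equality $\bar r=r_*$ forces $\nu$ to be Gaussian with $s_2=s_1$. Therefore
\begin{equation}\label{eq:strict}
\Delta\ne0\quad\text{or}\quad\bar r>r_* .
\end{equation}

\emph{Upper signs.}
Linear prediction gives $V_{cc}\le s_c-r_{cc}^2/s_c$, so $V_{11}+V_{22}\le2s-2\bar r^2/s$. Hence
\[
4-2(V_{11}+V_{22})-\frac{W_w}{s}\ge\frac4s(\bar r^2+\bar r-s^2)\ge0 .
\]
So the right side of \eqref{eq:two} is at least $1/s$, strictly if $\bar r>r_*$.

Under $T^{\mu,\nu}$, the negative log-density of $X$ given $Y$ has second derivative $1/s_1+\mathrm{Var}(Y\mid X=x)$. Its mean is $(1+r)/s_1$. The Cram\'er--Rao and Jensen inequalities give $V_{21}\ge s_1/(1+r)$. This is at least $r/s_2$, since $r(1+r)\le s_1s_2$. Thus $V_{12}+V_{21}\ge2r/s$. So the left side of \eqref{eq:two} is at most $1/s$, strictly if $\Delta\ne0$. By \eqref{eq:strict}, $\kappa<1$.

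\emph{Lower signs.}
Apply Lemma~\ref{lem:self}(d) to the centered law $c$. The Gram matrix of $\Psi^+$ and $\Psi^-$ for the PSD form $I-AA^*$ is
\[
\begin{bmatrix}1-W_{cc}/2&W_{cc}/2\\ W_{cc}/2&V_{cc}-W_{cc}/2\end{bmatrix}.
\]
Its determinant is non-negative, and $W_{cc}\le2(s_c-\chi(s_c))<1$. Hence $2+2V_{cc}\ge4/(2-W_{cc})$. By convexity, the right side of \eqref{eq:two} is at least $16/(W_w(4-W_w))$. Since $W_w\le4(s-r_*)<2$, it is at least
\[
\gamma:=\frac1{(s-r_*)(1-s+r_*)}=2+\frac{1+2r_*}{s},
\]
strictly if $\bar r>r_*$.

Linear prediction also gives $V_{21}\le s_1-r^2/s_2$. In view of \eqref{eq:strict}, it suffices to show that
\[
J(r):=2\gamma(s-r)-2-\frac r{s_1}-s_1+\frac{r^2}{s_2}\ge0\qquad\text{on }[0,r_0].
\]
Note that $2\gamma s\ge4s+2$. This settles the case $s_2=0$. For $s_2>0$, $J$ is a convex quadratic with vertex $r_1>0$. If $r_1\le r_0$, then $r_1^2\le s_1s_2$, and
\[
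\min J=2\gamma s-2-s_1-r_1^2/s_2\ge4s-2s_1\ge0 .
\]
If $r_1>r_0$, the minimum on $[0,r_0]$ is at $r_0$. Using $r_0(1+r_0)=s_1s_2$, we get
\[
J(r_0)=2\gamma(s-r_0)-2-\frac{2s}{1+r_0}.
\]
For fixed $s$, this expression is concave in $r_0\in[0,r_*]$. It is positive at $0$, and it vanishes at $r_*$ because $r_*(1+r_*)=s^2$. So $J(r_0)\ge0$, and $\kappa>-1$.
\end{proof}

Write a unit vector as $\bbf P=(\beta,\bbf b)$, with signal component $\beta\ge0$ and noise component $\bbf b\in\RR^{d-1}$. We identify $\bbf P$ with $-\bbf P$. Thus $\bbf P_*=(1,\bbf 0)$.

\begin{theorem}\label{thm:nepv}
Consider WDA-nepv \eqref{eq:scf} in the model \eqref{eq:model} with $p=1$, Gaussian noise, any $\lambda>0$, and a thick $\mu\in\PP(\RR)$.
\begin{enumerate}[label=(\alph*)]
\item Let $\mu$ be Gaussian, and let $\nu\in\PP(\RR)$ differ from $\mu$. Then $\bbf P_*$ is the only fixed point with $\beta\ne0$. Moreover,
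\[
\bbf b_{j+1}=\big(\kappa(\mu,\nu)+o(1)\big)\,\bbf b_j\qquad\text{as }\bbf P_j\to\bbf P_*,
\]
where $|\kappa(\mu,\nu)|<1$. So the iteration converges to $\bbf P_*$ at least linearly from every sufficiently close start.
\item Let $\mu$ not be Gaussian, and let $\epsilon>0$. There is a law $\nu=w\mu$ with $\|w-1\|_\infty\le\epsilon$ for which the iteration started at $\bbf P_*$ satisfies
\[
\bbf P_{2j}=\bbf P_*,\qquad \bbf P_{2j+1}\perp\bbf P_*,\qquad f(\bbf P_{2j})<f(\bbf P_{2j+1})=\tfrac12\qquad\text{for all }j .
\]
The implication \eqref{eq:mono} fails for these classes. Almost surely, it also fails for the empirical laws of all sufficiently large independent samples from them.
\end{enumerate}
\end{theorem}

\begin{proof}
At $\bbf P_*$, the cost ignores the noise. Each plan couples the signals and leaves the two noise vectors independent of them and of each other. Hence
\begin{equation}\label{eq:block}
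\bbf C_b(\bbf P_*)=W_{12}\oplus2\Sigma_N,\qquad \bbf C_w(\bbf P_*)=(W_{11}+W_{22})\oplus4\Sigma_N .
\end{equation}
This pencil has the eigenvalue $f(\bbf P_*)$ on the signal axis and the eigenvalue $1/2$ on the noise space.

\begin{enumerate}[label=(\alph*)]
\item Here $f(\bbf P_*)>1/2$. So $\bbf P_*$ spans the simple top eigenspace of \eqref{eq:block} and is a fixed point.

Let $\bbf P=(\beta,\bbf b)$ with $\bbf b\ne\bbf 0$. Let $(X,X')$ follow the plan $(c,c')$, let $N$ be the noise part of $X$, and put $Z=\bbf P^TX$ and $Z'=\bbf P^TX'$. Given $X$, the law of $X'$ is a fixed measure tilted by $e^{ZZ'}$. So $\EE[X'\mid X]$ is a smooth function of $Z$, with the integrable derivative $\Cov(X',Z'\mid Z)$. Gaussian integration by parts gives
\[
\EE\,NX'^T=\Sigma_N\bbf b\,\bbf v_{cc'}^T,\qquad \bbf v_{cc'}:=\EE\Cov(X',Z'\mid Z).
\]
The noise rows of $\bbf C^{c,c'}(\bbf P)$ are therefore $[\,\bbf 0\ \ 2\Sigma_N\,]-\Sigma_N\bbf b(\bbf v_{cc'}+\bbf v_{c'c})^T$.

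The next iterate $\bbf P_+=(\beta_+,\bbf b_+)$ satisfies $(\bbf C_b(\bbf P)-\rho_+\bbf C_w(\bbf P))\bbf P_+=\bbf 0$, where $\rho_+=q(\bbf P_+;\bbf P)$. The noise rows of this equation read
\begin{equation}\label{eq:step}
(4\rho_+-2)\,\bbf b_+=\Big(\big[2\rho_+(\bbf v_{11}+\bbf v_{22})-\bbf v_{12}-\bbf v_{21}\big]^T\bbf P_+\Big)\,\bbf b .
\end{equation}
Note that $\bbf v_{cc'}^T\bbf P$ is the quantity $V_{cc'}$ for the projected classes.

Suppose that $\bbf P_+=\bbf P$ and $\beta\ne0$. Then $\mu^1_{\bbf P}$ is a nondegenerate Gaussian, and $\mu^2_{\bbf P}\ne\mu^1_{\bbf P}$ because Gaussian convolution is injective. Equation \eqref{eq:step} gives $\kappa(\mu^1_{\bbf P},\mu^2_{\bbf P})=1$, contrary to Lemma~\ref{lem:kappa}. So $\bbf P_*$ is the only fixed point with $\beta\ne0$.

Now let $\bbf P\to\bbf P_*$. For each pair of classes, the plans $T_{\bbf P}$ and $T_{\bbf P_*}$ have the same marginals. Denote their costs by $M_{\bbf P}$ and $M_{\bbf P_*}$. By Theorem~\ref{thm:plan},
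\[
\KL(T_{\bbf P}\,|\,T_{\bbf P_*})+\KL(T_{\bbf P_*}\,|\,T_{\bbf P})
=\frac12\int(M_{\bbf P_*}-M_{\bbf P})\,d(T_{\bbf P}-T_{\bbf P_*})\to0 .
\]
So the plans converge in total variation. Since the marginals are fixed, truncating $X'$ shows that $\EE[X'\mid X]$ converges in $L^2(\mu^c)$. Hence $\bbf C^{c,c'}$ and $\bbf v_{cc'}$ are continuous at $\bbf P_*$. The top eigenvalue of \eqref{eq:block} is simple, so $\bbf P_+\to\bbf P_*$ and $\rho_+\to f(\bbf P_*)$. The claim now follows from \eqref{eq:step} and Lemma~\ref{lem:kappa}.

\item By Theorem~\ref{thm:main}, choose $\nu$ with $L(\mu,\nu)<0$ and mean difference $\Delta\ne0$. Then $f(\bbf P_*)<1/2$. By \eqref{eq:block}, the maximizers of $q(\cdot;\bbf P_*)$ are exactly the unit vectors $\bbf P\perp\bbf P_*$.

At such a $\bbf P$, the cost ignores the signal. All three plans couple the noise in the same way and leave the signals independent. With $s_1,s_2$ the signal variances, we get
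\[
\bbf C_b(\bbf P)=(s_1+s_2+\Delta^2)\oplus\bbf C_N,\qquad
\bbf C_w(\bbf P)=2(s_1+s_2)\oplus2\bbf C_N .
\]
Here $\bbf C_N\succ0$, because the noise plan is equivalent to $\mu_N\otimes\mu_N$. Since $\Delta\ne0$, the unique maximizer of $q(\cdot;\bbf P)$ is $\bbf P_*$. This proves the alternation.

Finally, $q(\bbf P_*;\bbf P)>1/2=f(\bbf P)>f(\bbf P_*)$, which contradicts \eqref{eq:mono}. For a fixed $\bbf P\perp\bbf P_*$, Theorem~\ref{thm:plan} shows that the strict inequalities $q(\bbf P_*;\bbf P)>f(\bbf P)>f(\bbf P_*)$ almost surely persist for all large samples. \qedhere
\end{enumerate}
\end{proof}

\section{Conclusion and Future Works}\label{sec:end}

\paragraph{Conclusion.}
For the squared Euclidean cost, we determined which thick laws with finite second moments minimize their own Sinkhorn loss. In every dimension and for every $\lambda>0$, they are exactly the Gaussians. The same laws are the ones against which every different class receives a higher WDA score than an identical class. For the population iteration with one signal coordinate, Gaussian noise and $p=1$, they are also the ones for which WDA-nepv is locally convergent against every different second class. Changing $\lambda$ does not remove the restriction, and restoring only part of the entropy term does not repair the loss.

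\paragraph{Future works.}
Theorem~\ref{thm:main} does not cover supports of Lebesgue measure zero, and Example~\ref{ex:rad} shows that the answer differs there. The theorem is also qualitative. The score can be close to $0$, as in Example~\ref{ex:two}, but we have no estimate of the size of the violation for a given $\mu$, and it may be very small. A bound in terms of the distance from $\RR^p$ to the complex zeros of $\phi$ would show when the effect matters at practical sample sizes. For WDA-nepv, the convergence statement is local and restricted to $p=1$. Its extension to larger $p$ and to distant starting points is not addressed here.

\end{document}
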